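# Sharp Tail and Resolution Limits for Portnoy's Central Limit Theorem in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with $n$ observations and $p$ parameters, let $W=\sum y_i\xi_i$, where $y_i=(X'X)^{-1/2}x_i$ and the scores $\xi_i$ are i.i.d. from a fixed law with mean zero and variance one. For every design, the error of the conditional normal approximation to $W$ is asymptotically at least the probability that some summand is longer than $(1+\delta)\sqrt{2\log n}$. For Portnoy's normal scale mixture designs, under a moment and growth condition, the reverse bound holds with $1-\delta$. Consequently, for these designs, his approximation holds throughout his range $p^{3/2}\log^2 n/n\to0$ if and only if $P(|\xi|>x)=O(x^{-6}\log^7x)$. For symmetric power tails of index $\alpha\in(2,8)$, it breaks down when $p$ reaches order $n^{1-2/\alpha}\log n$. The limiting error there is explicit, and no design does better than the normal one. For finitely valued scores and $p^3/n^2\to0$, the finest scale on which the approximation holds is $\exp\{-(H+o(1))n/p\}$, where $H$ is the entropy of the score.

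*Key words and phrases:* Central limit theorem, regression, growing dimension, heavy tails, lower bounds.

## 1. INTRODUCTION

In fixed dimension, the normal approximation to a sum of small independent terms requires the largest term to be negligible. This paper finds the corresponding requirement for regression scores whose dimension grows like a power of the sample size. Individual terms may then be large, and the critical length is $\sqrt{2\log n}$.

Let $Y_i=x_i'\beta+R_i$, where the $n\times p$ design matrix $X$ has rank $p$. Let $\xi_i=\psi(R_i)/\sigma$ be the standardized scores of an $M$-estimator. Throughout, the $\xi_i$ are i.i.d. and independent of $X$. Their law $\mu$ has mean zero and variance one and does not depend on $n$. Put
$$y_i=(X'X)^{-1/2}x_i,\qquad W=\sum_{i=1}^n y_i\xi_i,\qquad M_n=\max_i\|y_i\xi_i\|,\qquad \ell=\sqrt{2\log n}.$$
The vector $W$ is the linear term of the standardized estimator [14]. For least squares it equals the standardized estimator.

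Write $P_X$ for probability given the design and $A(\varepsilon)$ for the $\varepsilon$-neighborhood of $A$, and let $Z\sim N_p(0,I)$. Portnoy [15] showed that $P_X(W\in A_n)-P(Z\in A_n)\to0$ whenever
$$P\{Z\in A_n(\varepsilon_n)\setminus A_n\}+P\{Z\in A_n^c(\varepsilon_n)\setminus A_n^c\}\to0, \tag{1.1}$$
with $\varepsilon_n=n^{-d}$. His designs are sampled from a normal scale mixture, and $p^{3/2}\log^2n/n\to0$. His scores are symmetric, satisfy a smoothness condition, and have a moment generating function. We determine how far the conditions on the scores and on $\varepsilon_n$ can be relaxed.

General bounds obtained since then do not reach this range. For convex sets, the work of Bentkus [2] and Fang and Koike [7] has been sharpened by Zhilova [19] to the bound $C(\sum E\|y_i\xi_i\|^a)^{1/(a-2)}$ for $3\le a\le4$. This needs $p=o(n^{1-2/a})$, and hence $p=o(\sqrt n)$. The entropy bound of Bubeck and Ganguly [5] needs a Poincaré inequality for $\mu$ as well as $p=o(\sqrt n)$. The general bounds for random projections of Meckes [13] and Reeves [16] do not use independence of the coordinates, and cover $p$ up to order $\log n/\log\log n$.

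We measure the error by
$$\Delta_n(\varepsilon)=\sup_{A\ \mathrm{Borel}}\,[P_X\{W\in A\}-P\{Z\in A(\varepsilon)\}].$$
If $\Delta_n(\varepsilon_n)\to0$, the approximation holds for all sets satisfying (1.1). The quantity $\Delta_n(0)$ is the total variation distance. By Strassen's theorem, $\Delta_n(\varepsilon)$ is the smallest value of $P_X\{\|W-Z\|>\varepsilon\}$ over all couplings.

Let $H=E[-\log\mu(\{\xi\})]\in(0,\infty]$. This is the Shannon entropy if $\mu$ is discrete, and is infinite otherwise. The following conditions will be used.

**(XD)** The pairs $(s_i,x_i)$ are i.i.d., with $x_i\sim N_p(0,s_iI)$ given $s_i$. The law of $s_i$ is fixed, has compact support in $(0,\infty)$, and has mean one.

**(N$_b$)** $p^{3/2}\log^bn/n\to0$ and $p^2/n\to\infty$, where $b\ge0$ is fixed.

**(M)** There are $\alpha>2$ and an integer $k\ge3$ such that $E|\xi|^a<\infty$ for all $0<a<\alpha$, the first $k-1$ moments of $\xi$ are those of $N(0,1)$, and
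$$p\le n^{1-2/\alpha+o(1)},\qquad p^k/n^{k-1}\to0.$$

**(R)** $0\le\varepsilon_n\le1$, and either $\mu$ has a nonzero absolutely continuous part or $\limsup\,(p/n)\log(1/\varepsilon_n)<H$.

*Remarks.* (1) Conditions (XD) and (N$_2$) are Portnoy's. In (M), the requirement of normal moments always holds with $k=3$. It holds with $k=4$ if $\xi$ is symmetric and $\alpha>3$. Under (M), the choice $\varepsilon_n=n^{-d}$ satisfies (R) for every $\mu$.

(2) The sets in our lower bounds satisfy (1.1) and depend on $X$. They therefore limit Portnoy's conditional theorem, not its unconditional corollary. We do not treat the nonlinear remainder of an $M$-estimator.

Section 2 gives the lower bounds, the matching upper bound, and their consequences. Section 3 proves the approximation for truncated scores on which the upper bound rests.

## 2. THE ERROR OF THE NORMAL APPROXIMATION FOR $W$

The first theorem needs no condition on the design or on $p$.

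**Theorem 2.1.** *Fix $\delta>0$. The following hold uniformly in $p$ and $X$.*

*(i) Let $C_n=\{z:|y_i'z|\le(\ell+1)\|y_i\|\text{ for all }i\}$. Then $P\{Z\in C_n^c(1)\}\le1/\ell$ and*
$$P_X\{W\notin C_n\}\ge P_X\{M_n>(1+\delta)\ell\}-O(1/\ell).$$
*In particular, $\Delta_n(\varepsilon)\ge P_X\{M_n>(1+\delta)\ell\}-O(1/\ell)$ for all $\varepsilon\le1$.*

*(ii) If $H<\infty$ and $\varepsilon_n\le\exp\{-(H+\delta)n/p\}$, then $\Delta_n(\varepsilon_n)\to1$.*

Under (XD) and (M), these two obstructions are the only ones.

**Theorem 2.2.** *Assume (XD), (M) and (R). Then, for every $\delta\in(0,1)$,*
$$E\Delta_n(\varepsilon_n)\le P\{M_n>(1-\delta)\ell\}+o(1).$$

**Corollary 2.1.** *Assume (XD) and fix $d>0$. Then $\Delta_n(n^{-d})\to0$ in probability for every sequence $p$ satisfying (N$_b$) if and only if*
$$P\{|\xi|>x\}=O(x^{-6}\log^{3+2b}x). \tag{2.1}$$
*If (2.1) fails, there is a sequence $p$ satisfying (N$_b$) for which $\Delta_n(1)\to1$ in probability along a subsequence.*

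Thus all of Portnoy's assumptions on the scores can be replaced by the tail bound $O(x^{-6}\log^7x)$, and by nothing weaker.

**Corollary 2.2.** *Assume (XD) and (R). Let $p=\lfloor n^\gamma\rfloor$, where $0<\gamma<2/3$, or $0<\gamma<3/4$ if $\xi$ is symmetric. Put $\alpha=2/(1-\gamma)$. The following are equivalent:*

*(a) $\Delta_n(\varepsilon_n)\to0$ in probability;*

*(b) $P\{|\xi|>x\}=o(x^{-\alpha}\log^{\alpha/2}x)$;*

*(c) $M_n/\sqrt{\log n}\to0$ in probability.*

**Corollary 2.3.** *Let $P\{|\xi|>x\}\sim c_*x^{-\alpha}$ with $c_*>0$, where $2<\alpha<6$, or $2<\alpha<8$ if $\xi$ is symmetric. Suppose $p/(n^{1-2/\alpha}\log n)\to\lambda\in[0,\infty]$. Under (XD) and (R),*
$$\Delta_n(\varepsilon_n)\to1-\exp\{-c_*(\lambda/2)^{\alpha/2}Es^{\alpha/2}\}\quad\text{in probability}. \tag{2.2}$$
*For every sequence of designs,*
$$\liminf\Delta_n(1)\ge1-\exp\{-c_*(\lambda/2)^{\alpha/2}\}. \tag{2.3}$$
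*Hence the normal design, $s\equiv1$, has the smallest possible limiting error.*

For example, take least squares with Student $t_5$ errors under (XD). The standardized estimator is asymptotically normal in total variation, given the design, exactly when $p=o(n^{3/5}\log n)$.

**Corollary 2.4.** *Assume (XD), and let $\xi$ take finitely many values. Suppose $p^3/n^2\to0$, or $p^4/n^3\to0$ if $\xi$ is symmetric. Then $\Delta_n(e^{-hn/p})$ tends in probability to $0$ if $0<h<H$, and to $1$ if $h>H$.*

For sign scores the critical scale is $2^{-n/p}$. The same exponential scale governs the discrepancy of a Gaussian matrix [17], where a single signed sum must come close to the origin.

*Remark.* The set $C_n$ is convex. By Ball's bound on Gaussian perimeter [1], each term in (1.1) is at most $4p^{1/4}\varepsilon_n$ when $A_n$ is convex. Corollaries 2.1–2.3 therefore remain true if $\Delta_n$ is replaced by the largest error over convex sets.

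Below, $C$ and $c$ are positive constants that do not depend on $n$. Under (XD) and $p/n\to0$, we have $X'X/n\to I$ in operator norm in probability [18, Theorem 4.6.1]. Together with the chi-square tail bound, this gives $\max_i\|y_i\|^2=O_P((p+\log n)/n)$. If also $p/\log n\to\infty$, it gives
$$\|y_i\|^2=(1+o_P(1))\,s_ip/n\quad\text{uniformly in }i. \tag{2.4}$$

*Proof of Theorem 2.1.* (i) If $Z\in C_n^c(1)$, then $|y_i'Z|>\ell\|y_i\|$ for some $i$. This has probability at most $2n\phi(\ell)/\ell\le1/\ell$, where $\phi$ is the standard normal density.

The events $E_i=\{\|y_i\xi_i\|>(1+\delta)\ell\}$ are independent. If $y_i\neq0$, then $y_i'W/\|y_i\|$ is the sum of $\|y_i\|\xi_i$ and an independent centered variable with variance at most one. For large $n$, Chebyshev's inequality gives
$$P_X(E_i,\ W\in C_n)\le P_X(E_i)/(\delta\ell-1)^2 .$$
If $\sum P_X(E_i)\le\ell$, sum this over all $i$. Otherwise, sum over a set of indices whose probabilities add up to a number in $[\ell,\ell+1]$. The union of those events has probability at least $1-e^{-\ell}$. In both cases,
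$$P_X(W\notin C_n)\ge P_X\Big(\bigcup_iE_i\Big)-e^{-\ell}-\frac{\ell+1}{(\delta\ell-1)^2}.$$

(ii) By the law of large numbers, $\prod\mu(\{\xi_i\})\ge e^{-n(H+\delta/2)}$ with probability tending to one. At most $e^{n(H+\delta/2)}$ score vectors have this property. Let $A_n$ be the set of the corresponding values of $W$. A ball of radius $\varepsilon$ has normal probability at most $\varepsilon^p$, so $P\{Z\in A_n(\varepsilon_n)\}\le e^{-n\delta/2}$. ∎

*Proof of Theorem 2.2.* Let $\boldsymbol\xi$ be the vector of scores. Take $\boldsymbol\xi^\circ\sim N_n(0,I)$ and $w\sim N_p(0,I)$, independent of each other and of all else. Let $d_p(\tau)$ be the total variation distance between
$$(X,\ X'\boldsymbol\xi+\tau w)\qquad\text{and}\qquad(X,\ X'\boldsymbol\xi^\circ+\tau w).$$
Put $\tau_0=\min(\varepsilon_n,n^{-3})$. Given $X$, the vector $(X'X)^{-1/2}X'\boldsymbol\xi^\circ$ is distributed as $Z$. Also $\tau_0\|(X'X)^{-1/2}w\|\le\varepsilon_n/2$ with probability tending to one. Enlarging a set twice by $\varepsilon_n/2$ therefore gives
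$$E\Delta_n(\varepsilon_n)\le d_p(\tau_0)+o(1).$$
Since $p\log n/n\to0$, condition (R) holds for $\tau_0$. Lemma 2.1 below, applied to both score vectors, gives $d_p(\tau_0)=d_p(\tau)+o(1)$ with $\tau=(\tau_0^2+n^{-6})^{1/2}$.

Passing to a subsequence, assume $\log p/\log n\to\gamma$. Suppose first that $\gamma>0$. Then (M) remains true when $\alpha$ is lowered to $2/(1-\gamma)$. Apply Proposition 3.1 to both score vectors, with $\delta/2$ in place of $\delta$. By (2.4), the truncation used there changes $\boldsymbol\xi$ with probability at most $P\{M_n>(1-\delta)\ell\}+o(1)$. It changes $\boldsymbol\xi^\circ$ with probability $o(1)$. The triangle inequality gives the required bound on $d_p(\tau)$.

If $\gamma=0$, let $p_1=\lfloor n^{\gamma_1}\rfloor$ with $0<\gamma_1<\min(1-2/\alpha,2/3)$. Deleting columns shows that $d_p(\tau)\le d_{p_1}(\tau)$ for large $n$. The preceding argument applies to $p_1$. The probability of truncation is then at most $Cn(p_1/n)^{a/2}$, which tends to zero for $a$ close to $\alpha$. Hence $d_p(\tau)\to0$. ∎

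*Proof of Corollary 2.1.* Assume (2.1) and (N$_b$). Then (M) holds with $\alpha=6$ and $k=3$. By (2.1), $\max_i\xi_i^2=O_P(n^{1/3}\log^{1+2b/3}n)$. So (2.4) gives $M_n^2=o_P(\log n)$, and Theorem 2.2 gives the result.

If (2.1) fails, choose $z_j\to\infty$ with $B_j=z_j^6P\{|\xi|>z_j\}/\log^{3+2b}z_j\to\infty$. Set
$$K_j=\min(B_j^{1/12},\log z_j),\qquad n_j=\Big\lfloor\frac{z_j^6}{K_j^6\log^{3+2b}z_j}\Big\rfloor,\qquad p_j=\Big\lceil\frac{K_jn_j\log n_j}{z_j^2}\Big\rceil .$$
We may assume that $n_j$ is strictly increasing. Since $p_j\asymp K_j^{-1}n_j^{2/3}\log^{-2b/3}n_j$, taking $p=\lfloor n^{3/5}\rfloor$ for the remaining $n$ gives a sequence satisfying (N$_b$).

Now $n_jP\{|\xi|>z_j\}\to\infty$. So along $n_j$, with probability tending to one, some $|\xi_i|$ exceeds $z_j$, and (2.4) gives $M_n^2\ge cK_j\log n_j$. Apply Theorem 2.1(i). ∎

*Proof of Corollary 2.2.* Let $z_n=n^{1/\alpha}\sqrt{\log n}$. Because $z_{n+1}/z_n\to1$, statement (b) is equivalent to $nP\{|\xi|>Kz_n\}\to0$, whichever $K>0$ is chosen. By (2.4), (b) and (c) are equivalent. Theorem 2.1(i) and (2.4) show that (a) implies this limit for a large $K$. Conversely, (b) implies (M), with $k=3$ if $\gamma<2/3$ and $k=4$ otherwise. Then (c) and Theorem 2.2 give (a). ∎

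*Proof of Corollary 2.3.* Since $\|y_i\|\le1$, the events in the proof of Theorem 2.1 satisfy
$$\sum_iP_X(E_i)\sim c_*\{(1+\delta)\ell\}^{-\alpha}\sum_i\|y_i\|^\alpha,\qquad \max_iP_X(E_i)\to0,$$
uniformly in $X$. The same holds with $-\delta$ in place of $\delta$.

As $\sum\|y_i\|^2=p$, Jensen's inequality gives $\sum\|y_i\|^\alpha\ge n(p/n)^{\alpha/2}$. Applying Theorem 2.1(i) and letting $\delta\downarrow0$ proves (2.3). It also proves (2.2) for $\lambda=\infty$.

If $\lambda<\infty$, then (M) holds. Under (XD), $\ell^{-\alpha}\sum\|y_i\|^\alpha\to(\lambda/2)^{\alpha/2}Es^{\alpha/2}$ in probability. This follows from (2.4) when $\lambda>0$, and from the bound preceding (2.4) when $\lambda=0$. Call the right side of (2.2) $L$. Theorem 2.1 gives $\Delta_n(\varepsilon_n)\ge L-o_P(1)$, and Theorem 2.2 gives $E\Delta_n(\varepsilon_n)\le L+o(1)$. Together these imply (2.2). ∎

*Proof of Corollary 2.4.* Here $M_n$ is bounded and (M) holds with $\alpha=8$. Use Theorem 2.2 and Theorem 2.1(ii). ∎

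**Lemma 2.1.** *Assume (XD) and $p\log n/n\to0$, and let (R) hold with $\tau_0$ in place of $\varepsilon_n$. Let $T=X'\boldsymbol\xi+\tau_0w$, and let $w^*$ be an independent copy of $w$. Then the total variation distance between $(X,T)$ and $(X,T+n^{-3}w^*)$ tends to zero.*

*Proof.* Let $\boldsymbol\xi^*$ be an independent copy of $\boldsymbol\xi$. Let $s_->0$ be a lower bound for $s$, and put $D^2=s_-\|\boldsymbol\xi-\boldsymbol\xi^*\|^2+2\tau_0^2$. We first find a set $\mathcal G$ with $P(\boldsymbol\xi\in\mathcal G)\to1$ and
$$E\big[D^{-p};\ \boldsymbol\xi\in\mathcal G,\ \|\boldsymbol\xi-\boldsymbol\xi^*\|<1/n\big]\le e^{-cn}. \tag{2.5}$$

Under the entropy alternative in (R), choose $H'$ strictly between $\limsup(p/n)\log(1/\tau_0)$ and $H$. By monotone convergence, $E[-\log\mu([\xi-z,\xi+z])]>H'$ for some $z>0$. Let $\mathcal G$ be the set where $\prod\mu([\xi_i-z,\xi_i+z])\le e^{-nH'}$. For large $n$, the left side of (2.5) is at most $\tau_0^{-p}e^{-nH'}$.

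If $\mu$ has an absolutely continuous part, Lebesgue's differentiation theorem gives a set $B$ with $\mu(B)>0$ such that $\mu([x-z,x+z])\le Cz$ for all $x\in B$ and $z>0$. Let $\mathcal G$ require at least $n\mu(B)/2$ coordinates to lie in $B$. The left side of (2.5) is then at most $\sum_{j\ge0}(C2^jn)^p(C2^{-j}/n)^{cn}$. So (2.5) holds in both cases.

Let $F=P_X(T\in\cdot\,,\ \boldsymbol\xi\in\mathcal G)$ and $J=\int_{\|u\|>n^2}|\hat F(u)|^2du$. Averaging over $X$ gives $E|\hat F(u)|^2\le E[e^{-D^2\|u\|^2/2};\boldsymbol\xi\in\mathcal G]$. Hence
$$EJ\le(2\pi)^{p/2}E\big[D^{-p}P(\chi_p>n^2D\mid D);\ \boldsymbol\xi\in\mathcal G\big]\le e^{-cn}.$$
Here (2.5) handles $\|\boldsymbol\xi-\boldsymbol\xi^*\|<1/n$, and the rest contributes at most $(Cn)^pe^{-cn^2}$. In particular $F$ almost surely has a square integrable density, which we also call $F$.

Fix a Schwartz function $K$ on $\mathbb R$ with $0\le\hat K\le1$ and $\hat K=1$ on $[-1,1]$. For $0<\|v\|\le1$, put
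$$F_v(x)=\int F(x-n^{-2}zv/\|v\|)K(z)\,dz.$$
Then $\|F-F_v\|_2^2\le J$ and $\|F_v(\cdot-v)-F_v\|_1\le n^2\|v\|\,\|K'\|_1$. The Cauchy–Schwarz inequality on the ball of radius $n^2$ gives
$$\|F(\cdot-v)-F\|_1\le Cn^2\|v\|+2(2n^2)^{p/2}J^{1/2}+2P_X\{\|T\|>n^2-1\}.$$
Now average over $X$ and $v=n^{-3}w^*$. Since $E\|T\|^2\le Cnp$, $p\log n=o(n)$ and $P(\|v\|>1)\to0$, the average tends to zero. ∎

## 3. THE APPROXIMATION FOR TRUNCATED SCORES

In this section assume (XD) and (M), with $p=n^{1-2/\alpha+o(1)}$. Fix $\delta\in(0,1)$ and let $n^{-3}\le\tau\le2n^{-3}$. Write $X=S^{1/2}G$, where $S=\operatorname{diag}(s_i)$ and $G$ has independent standard normal entries. Define $\kappa>0$ by
$$E\frac{\kappa^2s}{1+\kappa^2s}=\frac pn,$$
so that $\kappa^2\sim p/n$ and $\kappa=n^{-1/\alpha+o(1)}$. Put
$$v_i=1+\kappa^2s_i,\qquad \eta_i=s_i^{1/2}\xi_i\,I\big(\kappa s_i^{1/2}|\xi_i|\le(1-\delta)\ell\big).$$

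By (M), uniformly in $s_i$,
$$0\le s_i-E(\eta_i^2|s_i)\le p^{-1+o(1)},\qquad E(\eta_i^4|s_i)\le n^{\max(4/\alpha-1,0)+o(1)}.$$
We can therefore fix $c_0>0$ so small that, for large $n$, the number $\omega=n^{-c_0}p^{-1/2}$ satisfies
$$\omega\ge n^{-1/2}+p^{-1}\log^2n,\qquad|E(\eta_i^2|s_i)-s_i|\le\omega,\qquad E(\eta_i^4|s_i)\le n\omega^2. \tag{3.1}$$

**Proposition 3.1.** *Let $T=G'\eta+\tau w$. There are laws $\Pi_n$, not depending on $\mu$, such that the total variation distance between the law of $(X,T)$ and $\Pi_n$ tends to zero.*

The proof shows that the rescaled least squares fitted values behave like $n$ independent noisy observations of the scores, and that the rest of the data is asymptotically ancillary.

Several ideas come from earlier work. Reduction to scalar normal observations appears in the decoupling principle of Guo and Verdú [8] and, for sparse detection boundaries, in Ingster, Tsybakov and Verzelen [10]. Lemma 3.1 uses the truncated second moment argument for sparse mixtures [6, 9]. Lemma 3.2 is in the spirit of the empirical Bayes inequality of Jiang and Zhang [11]. Lemma 3.4 is a conditional second moment argument, as in Bolthausen [4], and is related to the subspace sampling theorem of Klartag and Regev [12].

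*Proof of Proposition 3.1.* Write $(X'X)^{-1}T=tu$ with $t>0$ and $\|u\|=1$. Choose measurably an orthogonal matrix $O(u)$ with first column $u$. Split $\tilde G=GO(u)=(g,G_*)$ into its first column and the remaining ones. Define
$$e=\eta-tSg,\qquad r^2=\|e\|^2+\tau^2,\qquad\theta=e/r,$$
$$\bar e=\eta-\kappa Sg,\qquad V_i=v_ig_i,\qquad U=(t-\kappa)\,g'Sg/\sqrt n .$$
Let $\phi$ and $\phi_\tau$ denote the $N(0,I)$ and $N(0,\tau^2I)$ densities in any dimension. Let $\Phi_\theta$ be the density of $p-1$ independent $N_n(0,I-\theta\theta')$ columns.

Given $(S,\eta)$, the density of $(G,tu)$ is $\phi(G)\det(X'X)\phi_\tau(\tilde G'e)$. For a column $x$, the function $\phi(x)\phi_\tau(x'e)$ is $(2\pi r^2)^{-1/2}$ times the $N_n(0,I-\theta\theta')$ density. Passing to polar coordinates, we find that $u$ is uniform and independent of $(S,\eta,t,\tilde G)$. Given $(S,\eta)$, the density of $(t,g,G_*)$ is
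$$a_p\,t^{p-1}I(t>0)\det(\tilde G'S\tilde G)\,\phi(g)\,\phi_\tau(g'e)\,(2\pi r^2)^{-(p-1)/2}\,\Phi_\theta(G_*), \tag{3.2}$$
where $a_p=2\pi^{p/2}/\Gamma(p/2)$.

We compare this with a simpler law $Q$, under which $(S,\eta)$ keeps its distribution. Take $N\sim N_n(0,I)$ and $w_1\sim N(0,1)$ independently, and set
$$V=\kappa\eta+N,\qquad U=(g'\bar e+\tau w_1)/\sqrt n .$$
The relations above then determine $g$, $\bar e$, $t$, $e$ and $\theta$. Finally, draw $G_*$ from $\Phi_\theta$. Since $N=g-\kappa\bar e$ and $\tau w_1=-g'e$, the density corresponding to (3.2) under $Q$ is
$$\Big(\prod v_i\Big)\,\phi(g-\kappa\bar e)\,(g'Sg)\,\phi_\tau(g'e)\,\Phi_\theta(G_*). \tag{3.3}$$

By Lemmas 3.1, 3.3 and 3.4, the $Q$-law of $(S,V,U,G_*)$ is within $o(1)$ in total variation of the following law: given $S$, the three other components are independent, with $V\sim N_n(0,I+\kappa^2S)$, $U\sim N(0,1)$, and $G_*$ standard normal.

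By Lemma 3.5, the ratio of (3.2) to (3.3) is $\sqrt2e^{-U^2/2}+o(1)$ in $L^1(Q)$. The function $\sqrt2e^{-U^2/2}$ is bounded. Hence the true law of $(S,V,U,G_*)$ has the same approximation, except that $U\sim N(0,\frac12)$. The pair $(X,T)$ is a function of $(S,V,U,G_*,u)$, and this function does not depend on $\mu$. Take $\Pi_n$ to be the image of the approximating law. ∎

From now on, all probabilities refer to $Q$. We have $g_i=(\kappa\eta_i+N_i)/v_i$ and $\bar e_i=(\eta_i-\kappa s_iN_i)/v_i$. Also $nE(s_i/v_i)=p/\kappa^2$. Computing means and variances from (3.1) gives
$$g'Sg=\frac p{\kappa^2}(1+O_P(\omega)),\qquad\|\bar e\|^2=\frac p{\kappa^2}(1+O_P(\omega)). \tag{3.4}$$
Expanding the product gives
$$g_i\bar e_i=\eta_iN_i+\Gamma_i,\qquad E(\Gamma_i|s_i)=O(\kappa\omega),\qquad E\Gamma_i^2=O(p\omega^2). \tag{3.5}$$
Since $p\omega^2\to0$, it follows that
$$U=n^{-1/2}\sum\eta_iN_i+o_P(1),\qquad g'S\bar e=O_P(\sqrt n). \tag{3.6}$$

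The next two lemmas concern a single coordinate. In them we drop the index and condition on $s$. Let $f$ be the density of $V$ and $f_0$ the $N(0,v)$ density.

**Lemma 3.1.** *Uniformly in $s$, $\int(\sqrt f-\sqrt{f_0})^2=o(1/n)$.*

*Proof.* Put $\zeta=\kappa\eta$, so that $|\zeta|\le(1-\delta)\ell$. By (M), $P(|\zeta|>1/\ell)\le n^{-1+o(1)}$. Hence
$$P(|V|>\ell)\le P(|N|>\ell-1/\ell)+P(|\zeta|>1/\ell)P(|N|>\delta\ell)=o(1/n).$$
The same bound holds under $f_0$, because $\kappa\ell\to0$. Since $f_0\ge\phi/2$, it remains to show that $\int_{-\ell}^{\ell}(f-f_0)^2/\phi=o(1/n)$.

Split $f=f_1+f_2$ according to whether $|\zeta|\le1$ or $|\zeta|>1$. For $|x|\le\ell$,
$$\phi(x-\zeta)/\phi(x)\le\exp\{\ell^2/2-(\ell-|\zeta|)^2/2\}\le n^{1-\delta^2}.$$
Therefore $\int_{-\ell}^{\ell}f_2^2/\phi\le n^{1-\delta^2}P(|\zeta|>1)^2=o(1/n)$.

The Hermite expansion of $\phi(x-\zeta)/\phi(x)$ gives
$$\int\frac{(f_1-f_0)^2}\phi=\sum_{j\ge0}\frac{b_j^2}{j!},\qquad b_j=E[\zeta^j;|\zeta|\le1]-(\kappa^2s)^{j/2}EN^j.$$
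For $j<\min(k,\alpha)$, the untruncated moments agree. So $|b_j|\le C_a\kappa^a$ for every $a\in(j,\alpha)$, and thus $|b_j|\le n^{-1+o(1)}$. For all other $j$, the first term of $b_j$ is bounded in absolute value by $C\kappa^k+n^{-1+o(1)}$, uniformly in $j$. The second terms are summed using $(EN^j)^2\le j!$. The series is therefore at most $C\kappa^{2k}+n^{-2+o(1)}$. This is $o(1/n)$ because $p^k/n^{k-1}\to0$. ∎

**Lemma 3.2.** *Let $m=E(\bar e\mid s,V)$. Uniformly in $s$, $Em^2\le C\omega$ and $E(Vm)^2\to0$.*

*Proof.* Regard $m$ as a function of the value $x$ of $V$. Differentiating the normal mixture $f$ gives
$$\kappa m(x)=\frac{f'(x)}{f(x)}+\frac xv,\qquad m'(x)=\kappa\operatorname{Var}(\eta\mid V=x)-\frac{\kappa s}v.$$
With $h=\sqrt f-\sqrt{f_0}$, we have $\kappa m\sqrt f=2h'+xh/v$. Multiply by $m\sqrt f$ and integrate by parts. The boundary terms vanish because $\eta$ is bounded, so
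$$\kappa Em^2=\int h\sqrt f\,\big(-2m'-\kappa m^2+2xm/v\big)\,dx. \tag{3.7}$$
In the following, norms are those of random variables. By (3.1) and Jensen's inequality, $\|m'\|_2+\kappa\|m\|_4^2\le C\kappa\sqrt n\,\omega$. Since $|V|\le\ell+|N|$, splitting at $|N|=\log n$ gives
$$\|Vm\|_2\le2\log n\,\|m\|_2+n^{-1} \tag{3.8}$$
for large $n$. Apply the Cauchy–Schwarz inequality and Lemma 3.1 to (3.7). The result is
$$\|m\|_2^2\le C\omega+Cp^{-1/2}\log n\,\|m\|_2 .$$
Both claims now follow from (3.1) and (3.8). ∎

**Lemma 3.3.** *Let $q(\cdot\,|S,V)$ be the conditional density of $U$. Then $E\int|q(z|S,V)-\phi(z)|\,dz\to0$.*

*Proof.* Let $\varphi$ be the conditional characteristic function of $U$. Given $(S,V)$, draw an independent copy $(\eta^*,N^*,U^*)$ of $(\eta,N,U)$. By (3.5) and Lemma 3.2,
$$E(\eta_iN_i\eta_i^*N_i^*)=E\{E(\eta_iN_i|s_i,V_i)^2\}\le2E(g_im_i)^2+2E\Gamma_i^2\to0.$$
The variables $(\eta_iN_i)^2$ are uniformly integrable, and their means tend to one. By (3.6) and Lindeberg's theorem, $(U,U^*)$ converges in law to $N_2(0,I)$. Since $E|\varphi(z)|^2=Ee^{iz(U-U^*)}$, we get $E|\varphi(z)-e^{-z^2/2}|^2\to0$ for each $z$.

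To integrate this limit, write
$$E|\varphi(z)|^2=e^{-\tau^2z^2/n}\big[E\cos\{zg_1(\eta_1-\eta_1^*)/\sqrt n\}\big]^n .$$
The expectation in brackets is nonnegative, being the mean of a squared modulus. Given $s_1$, take as reference measure the product of Lebesgue measure and two copies of the law of $\eta_1$. The density of $(V_1,\eta_1,\eta_1^*)$ is then
$$\phi(V_1-\kappa\eta_1)\phi(V_1-\kappa\eta_1^*)/f(V_1).$$
This is bounded below on the set where $|V_1|\le1$, $|\eta_1|\le B$, $|\eta_1^*|\le B$ and $|\eta_1-\eta_1^*|\ge1/B$. For a large fixed $B$, that set has reference measure bounded below, because $\mu$ is not degenerate.

Since $\int_{-1}^1(1-\cos ax)\,dx\ge c\min(a^2,1)$, the bracket is at most $1-c\min(z^2/n,1)$. Thus
$$E|\varphi(z)|^2\le e^{-cz^2}+e^{-cn}e^{-\tau^2z^2/n}.$$
The integral of the last term tends to zero. Dominated convergence and Plancherel's theorem give $E\int(q-\phi)^2\to0$. Finally, for every $B>0$,
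$$\int|q-\phi|=2\int(\phi-q)_+\le2\Big\{2B\int(q-\phi)^2\Big\}^{1/2}+2P(|N_1|>B).$$
Take expectations, let $n\to\infty$, and then let $B\to\infty$. ∎

**Lemma 3.4.** *The expected total variation distance between the conditional law of $G_*$ given $(S,V,U)$ and the standard normal law tends to zero.*

*Proof.* Put $\Lambda=n^2\omega^2\log n$. Let $\mathcal F$ be the event, determined by $(S,V,U)$, on which
$$|U|\le\log n,\quad q(U|S,V)\ge\frac1n,\quad \frac n2\le g'Sg\le2n,\quad\sum m_i^2\le n\omega\log n,\quad\sum E(\bar e_i^4|S,V)\le\Lambda.$$
Let $\mathcal A=\{n/2\le\|\bar e\|^2\le2n,\ \sum\bar e_i^4\le\Lambda\}$. Both events have probability tending to one. This follows from (3.1), (3.4), (3.6), Lemma 3.2 and Markov's inequality, together with $Q\{|U|\le\log n,\ q(U|S,V)<1/n\}\le2\log n/n$.

Fix $(S,V,U)$ in $\mathcal F$. The conditional density of $G_*$ relative to $\Phi_0$ is at least
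$$L(\cdot)=E\big[I_{\mathcal A}\,\Phi_\theta(\cdot)/\Phi_0(\cdot)\,\big|\,S,V,U\big].$$
Under $\Phi_0$, the mean of $L$ is $Q(\mathcal A|S,V,U)$, which tends to one in probability. The total variation distance is at most $\int(1-L)_+\Phi_0$. So it suffices to prove that $\int L^2\Phi_0\le1+o(1)$ uniformly on $\mathcal F$.

Take two independent draws of $\eta$ given $(S,V,U)$, marked by superscripts. Let $\mathcal A_2$ be the event that both satisfy $\mathcal A$, and let $\rho=\langle\theta^{(1)},\theta^{(2)}\rangle$. A normal integral gives
$$\int L^2\Phi_0=E\big[(1-\rho^2)^{-(p-1)/2};\mathcal A_2\,\big|\,S,V,U\big]. \tag{3.9}$$
On $\mathcal A$, we have $\|e-\bar e\|\le C\log n$ and $n/3\le r^2\le3n$. Put $D_i=\bar e_i^{(1)}\bar e_i^{(2)}-m_i^2$. On $\mathcal A_2$,
$$|\rho|\le\frac3n\Big|\sum D_i\Big|+C\omega\log n,\qquad\sum D_i^2\le4\Lambda,\qquad1-\rho^2\ge\frac{\tau^2}{3n}\ge n^{-8}. \tag{3.10}$$

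Suppose for the moment that the two draws are made given $(S,V)$ only. Then the $D_i$ are independent and centered, with $\sum ED_i^2\le\Lambda$. Following Bercu and Touati [3], use $e^{x-x^2/2}\le1+x+x^2/2$. It shows that $\exp\{a\sum D_i-\frac12a^2\sum(D_i^2+ED_i^2)\}$ has mean at most one for every real $a$. Hence the event $\mathcal A_2\cap\{|\sum D_i|>z\}$ has probability at most $2e^{-z^2/(10\Lambda)}$.

Given $(S,V,\eta)$, the density of $U$ is at most $\sqrt n/\tau\le n^4$. By Bayes' formula, conditioning also on $U$ multiplies the law of each draw by a factor of at most $n^5$. Since $\omega=n^{-c_0}p^{-1/2}$, it follows from (3.10) that for large $n$ and all $x\ge p^{-1/2}/\log n$,
$$Q(|\rho|>x,\ \mathcal A_2\mid S,V,U)\le2n^{10}\exp\Big\{-\frac{x^2}{160\,\omega^2\log n}\Big\}\le\exp\{-n^{c_0}px^2\}.$$

By the last part of (3.10), the integrand in (3.9) is at most $\exp\{8p\rho^2\log n\}$. The region $p\rho^2\le1/\log^2n$ contributes at most $e^{8/\log n}$. By the tail bound just proved, the remaining region contributes $o(1)$. ∎

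**Lemma 3.5.** *If $L_n$ is the ratio of (3.2) to (3.3), then $E|L_n-\sqrt2e^{-U^2/2}|\to0$.*

*Proof.* By (3.4) and (3.6), $U=O_P(1)$ and
$$t/\kappa-1=(\kappa\sqrt n\,U/p)(1+O_P(\omega))=O_P(p^{-1/2}).$$
In particular $t>0$ with probability tending to one. On that event,
$$L_n=\frac{a_p}{(2\pi)^{(p-1)/2}}\cdot\frac{\det(\tilde G'S\tilde G)}{g'Sg\prod v_i}\cdot t^{p-1}e^{-\kappa g'\bar e}\cdot r^{-(p-1)}e^{\kappa^2\|\bar e\|^2/2}.$$
We evaluate each of the four factors up to $1+o_P(1)$.

By Stirling's formula, the first is $\sqrt2\,p^{-(p-1)/2}e^{p/2}$. By (3.4) and Lemma 3.6, the second is $p^{p-1}e^{-p}\kappa^{-2(p-1)}$.

For the third, Taylor's formula and $\sqrt p\,\omega\to0$ give
$$(p-1)\log(t/\kappa)=\kappa\sqrt n\,U-U^2/2+o_P(1).$$
Also $\kappa\sqrt n\,U=\kappa g'\bar e+o_P(1)$. So the third factor is $\kappa^{p-1}e^{-U^2/2}$.

For the fourth, $t-\kappa=O_P(n^{-1/2})$ and (3.6) give $r^2=\|\bar e\|^2+O_P(1)$. Write $\kappa^2r^2=p(1+z)$, where $z=O_P(\omega)$. Then $pz-(p-1)\log(1+z)=o_P(1)$. So the fourth factor is $\kappa^{p-1}p^{-(p-1)/2}e^{p/2}$.

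Multiplying, $L_n-\sqrt2e^{-U^2/2}\to0$ in probability. The negative part of this difference is bounded, so it tends to zero in mean. Moreover $EL_n=1$, and $E\sqrt2e^{-U^2/2}\to1$ by Lemma 3.3. The positive part therefore tends to zero in mean as well. ∎

**Lemma 3.6.** $\det(\tilde G'S\tilde G)=(1+o_P(1))\,p^pe^{-p}\kappa^{-2p}\prod v_i$.

*Proof.* Write $G_*=(I-\theta\theta')^{1/2}N_*$, with $N_*$ an independent standard normal matrix. Put $G_0=(N,N_*)$. The matrix $\tilde G-G_0$ has rank at most two. Its norm is at most $\kappa\|\bar e\|+\|\theta'N_*\|=O_P(\sqrt p)$. Hence $(\tilde G'S\tilde G-G_0'SG_0)/n$ has rank at most four and norm $o_P(1)$. Since $G_0'SG_0/n\to I$ in operator norm, the ratio of the two determinants tends to one in probability.

Now condition on $S$. Let $\sigma_j$ be the $j$th elementary symmetric function of $s_1,\dots,s_n$. By the Cauchy–Binet formula,
$$\det(G_0'SG_0)=\sum_{|I|=p}\Big(\prod_{i\in I}s_i\Big)\det(G_{0,I})^2,$$
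where $G_{0,I}$ consists of the rows in $I$. The mean of this sum is $p!\,\sigma_p$.

For the second moment, apply Gram–Schmidt to two minors, taking their common rows first. Each squared minor becomes a product of independent chi-square variables. The ratio of the second moment to the squared mean is therefore
$$E\frac{(p+1)(p+2)}{(p-K+1)(p-K+2)},\qquad K=|I\cap J|, \tag{3.11}$$
where $I$ and $J$ are independent $p$-subsets, chosen with probabilities proportional to the products of their $s_i$.

Since $j\sigma_j\ge(n-j+1)s_-\sigma_{j-1}$, a given set of $j$ indices lies in $I$ with probability at most $(Cp/n)^j$. Thus, for each fixed $a\in(0,1)$,
$$P(K\ge ap)\le2^p(Cp/n)^{ap}=o(p^{-2}).$$
The fraction in (3.11) is at most $(1-a)^{-2}$ when $K<ap$, and is always at most $(p+2)^2$. So (3.11) tends to one, and $\det(G_0'SG_0)=(1+o_P(1))\,p!\,\sigma_p$.

Finally, $\kappa^{2p}\sigma_p/\prod v_i=P(B=p\mid S)$, where $B$ is a sum of independent Bernoulli variables with means $\kappa^2s_i/v_i$. Its conditional mean is $p+o_P(\sqrt p)$, and its conditional variance is $\nu=p(1+o_P(1))$. On $[-\pi,\pi]$, its characteristic function is bounded in modulus by $\exp(-2\nu z^2/\pi^2)$. Lindeberg's theorem and Fourier inversion then give $P(B=p\mid S)=(1+o_P(1))(2\pi p)^{-1/2}$. Stirling's formula for $p!$ completes the proof. ∎
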